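\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\Ich}{\mathrm I_{\mathrm{ch}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{Sharp Minimax Risk for Locally Private Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locating a change between two known distributions to within a tolerance $\alpha$, with and without local differential privacy. Yadav, Cadir, Shkel and Gastpar determined the exponent of the minimax error probability up to a factor of two. We determine the probability itself up to an absolute constant. For every sample size $n\ge2\alpha+3$, every pair of distributions and every privacy level, it lies between $1/2$ and $3/2$ times the optimal total error of a non-interactive binary test on $2\alpha+1$ observations. A new linear-time estimator attains the upper bound and doubles the error exponent of the generalized likelihood-ratio estimator. We then find the exact asymptotic risk, including its leading constant, without privacy and, for public-coin protocols, at every privacy level where the Chernoff-optimal mechanism is unique. Finally, we show that sequential interaction never improves the private exponent, whereas two messages per user can.
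\end{abstract}

\section{Introduction}
\subsection{Motivation}
Suppose that a software vendor receives a long sequence of error reports and wants to know when a faulty update took effect. The reports reveal what customers were doing, so each device randomizes its report before sending it. The vendor's engineers can inspect only a window of $2\alpha+1$ consecutive time steps. How should the devices randomize, which window should be inspected, and how likely is it to miss the change?

This is offline change-point detection (CPD) under local differential privacy (LDP). Two change points at distance $2\alpha+1$ never fit in one window, so any solution must solve a binary test on the observations between them. We show that this single test accounts for the whole error probability, up to a small absolute constant.

\subsection{Related Work}
The closest work is that of Yadav et al.~\cite{yadav}, which follows the study of centrally private CPD in~\cite{cummings}. With $I$ the Chernoff information, their Theorems~3.1 and~3.2 bound the non-private minimax risk by
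\begin{equation}\label{eq:old}
e^{-(2\alpha+1)I-O(\sqrt\alpha)}\le E(\alpha)\le 2e^{-(\alpha+1)I}.
\end{equation}
The upper bound comes from the generalized likelihood-ratio estimator (GLRT). Their private bounds inherit this factor of two in the exponent and lose more through contraction inequalities. The reduction from localization to testing in~\cite{canonne} also loses a constant factor in the exponent.

Without privacy, the limit law of the GLRT goes back to Hinkley~\cite{hinkley}, and asymptotically optimal rules for a fixed loss were studied in~\cite{hu,borovkov}. Korostelev~\cite{korostelev} and Puhalskii and Spokoiny~\cite{puhalskii} studied the logarithm of the minimax risk for tolerances proportional to the sample size. We do not claim the non-private exponent as new in that regime. Building an interval estimate from a monotone family of tests is also a classical idea; see~\cite{huber}.

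For binary testing under LDP, optimal mechanisms were described by Kairouz et al.~\cite{kov} and, more recently and more explicitly, by Ghazi et al.~\cite{ghazi}. Interaction improves the sample complexity by at most a constant factor at high privacy~\cite{joseph}, and not at all when each user holds one bit~\cite{kovmulti}. Hayashi~\cite{hayashi} showed that choosing experiments adaptively does not improve the Chernoff exponent.

\subsection{Our Contributions}
\noindent$\bullet$ \textbf{Non-private CPD.} We replace the exponentially large gap in~\eqref{eq:old} by a factor of at most $3$ in the risk (Thm.~\ref{thm:np}). We then determine the risk up to a factor $1+o(1)$ (Thm.~\ref{thm:exact}). The minimax exponent is $2I$, while that of the GLRT is exactly $I$.

\smallskip\noindent$\bullet$ \textbf{Locally private CPD.} The same finite-sample characterization holds for every $\eps$, with mechanisms that may vary across users (Thm.~\ref{thm:priv}). It gives the exact private exponent and the exact cost of privacy. We also find the leading constant when the optimal mechanism is unique (Thm.~\ref{thm:privexact}).

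\smallskip\noindent$\bullet$ \textbf{Interactive protocols.} The private exponent is unchanged by sequential interaction (Thm.~\ref{thm:inter}). A two-round protocol can strictly increase it, already on three symbols (Thm.~\ref{thm:sep}).

\section{Background}
\subsection{Notations and Preliminaries}
Alphabets are finite and logarithms are natural. The PMFs $P_0\ne P_1$ have full support on $\mathcal X$, and $\ell=\log(P_0/P_1)$.

\begin{definition}[Overlap and Chernoff information]
For PMFs $Q_0,Q_1$, let
\[
\Ov(Q_0,Q_1)=\sum_y\min\{Q_0(y),Q_1(y)\},\qquad
\Ich(Q_0,Q_1)=-\min_{0\le s\le1}\log\sum_yQ_0(y)^sQ_1(y)^{1-s}.
\]
\end{definition}
The overlap is the least possible sum of the two error probabilities of a test between $Q_0$ and $Q_1$. We write $I=\Ich(P_0,P_1)$ and let $\lambda\in(0,1)$ be the minimizing $s$. Under the tilted PMF $P_\star=e^IP_0^\lambda P_1^{1-\lambda}$, the function $\ell$ has mean zero. We denote its variance by $\Sigma^2$.

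\subsection{Problem setting: Parametric offline CPD}
For $k\in\mathcal K=\{2,\dots,n\}$, let $\PP_k$ be the law under which $X_1,\dots,X_n$ are independent, with $X_i\sim P_0$ for $i<k$ and $X_i\sim P_1$ for $i\ge k$. For an integer $\alpha\ge0$, the minimax risk over randomized estimators is
\[
E(\alpha)=\inf_{\widehat k}\max_{k\in\mathcal K}\PP_k(|\widehat k-k|>\alpha).
\]
Throughout,
\[
m=2\alpha+1,\qquad M=1+\lfloor(n-2)/m\rfloor .
\]
We assume $M\ge2$, since otherwise the risk is zero.

\subsection{CPD with Local Differential Privacy}
A mechanism $W$ is $\eps$-LDP if $W(y|x)\le e^\eps W(y|x')$ for all $x,x',y$. User $i$ holds $X_i$. Minimizing the risk over protocols as well as estimators gives four quantities, in non-increasing order.
\begin{itemize}
\item $E^\eps(\alpha)$: user $i$ applies a fixed $\eps$-LDP mechanism $W_i$. This is the model of~\cite{yadav}.
\item $E^\eps_{\rm pub}(\alpha)$: the list $(W_i)$ may be drawn using a public coin.
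\item $E^\eps_{\rm seq}(\alpha)$: each user speaks at most once. The next speaker and the mechanism may depend on the coin and on earlier messages.
\item $E^\eps_{\rm full}(\alpha)$: users may speak in finitely many rounds. Changing one $X_i$ changes the probability of any transcript by a factor of at most $e^\eps$.
\end{itemize}

\begin{definition}[SPR mechanism~\cite{ghazi}]
Merge symbols with equal likelihood ratio, sort them by this ratio, and cut the list into $r\ge2$ nonempty intervals. The associated sort--partition--randomize (SPR) mechanism reports the interval containing $x$ with probability $e^\eps/(e^\eps+r-1)$, and each other interval with probability $1/(e^\eps+r-1)$.
\end{definition}

\begin{lemma}[{\cite[Cor.~3.2]{ghazi}}]\label{lem:spr}
For every $f$-divergence, the maximum of $D_f(P_0W\|P_1W)$ over $\eps$-LDP mechanisms $W$ is attained by an SPR mechanism.
\end{lemma}
The case $r=1$, allowed in~\cite{ghazi}, gives divergence zero and can be omitted. Taking $f(u)=1-u^s$ shows that
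\[
I_\eps=\max_{W\ \eps\text{-LDP}}\Ich(P_0W,P_1W)
\]
is attained by one of the finitely many SPR mechanisms. In particular, $I_\eps$ is continuous in $\eps$.

\section{Non-Private CPD}
\subsection{Finite sample minimax bounds}
We would like to test location $j$ against $j+m$ for every $j$ and report the place where the answers switch. The likelihood-ratio tests may switch many times. Algorithm~\ref{alg} perturbs their thresholds so that they switch at most once. We state it for observations $y_i$ with pre- and post-change PMFs $(Q_{0,i},Q_{1,i})$. In this section, $y_i=x_i$ and every pair is $(P_0,P_1)$.

\begin{algorithm}[H]
\caption{Calibrated CPD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $y_1,\dots,y_n$, PMFs $(Q_{0,i},Q_{1,i})$, tolerance $\alpha$.
\STATE Set $\ell_i=\log\big(Q_{0,i}(y_i)/Q_{1,i}(y_i)\big)$. Draw $u_2,v_n$ independently and uniformly from $(0,1)$.
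\STATE For $i=2,\dots,n-1$, set $u_{i+1}=\sum_y\min\{Q_{0,i}(y),\,u_ie^{\ell_i}Q_{1,i}(y)\}$.
\STATE For $i=n-1,\dots,2$, set $v_i=\sum_y\min\{Q_{1,i}(y),\,v_{i+1}e^{-\ell_i}Q_{0,i}(y)\}$.
\STATE \textbf{Output:} $\widehat k=2+\alpha+\#\{2\le j\le n-m:\ \ell_j+\dots+\ell_{j+m-1}>\log(v_{j+m}/u_j)\}$.
\end{algorithmic}
\end{algorithm}

The algorithm uses $O(n|\mathcal X|)$ operations. With the update $u_{i+1}=\min\{1,u_ie^{\ell_i}\}$, the statistic $-\log u_i$ would follow Page's CUSUM recursion~\cite{page}. Our update keeps $u_i$ exactly uniform up to the change.

\begin{theorem}\label{thm:np}
Let $A_m=\Ov(P_0^{\otimes m},P_1^{\otimes m})$. Then
\[
\Big(1-\frac1M\Big)A_m\le E(\alpha)\le\frac{A_m(3-2A_m)}{2-A_m}\le\frac32A_m\le\frac32e^{-(2\alpha+1)I},
\]
and Algorithm~\ref{alg} achieves the upper bounds.
\end{theorem}
\emph{Proof sketch.} The lower bound is an intermediate step in~\cite{yadav}; the upper bound is new. The recursions make the tests in step~5 monotone in $j$. Each threshold has a standard Laplace law and is independent of the block being tested. Such noise increases the total error of a likelihood-ratio test by a factor of at most $3/2$. See Appendix~\ref{app:np}.

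\begin{remark}\label{rem:glrt}
The GLRT has worst-case risk $e^{-\alpha I+o(\alpha)}$ (Appendix~\ref{app:np}). No sharper analysis of that estimator can therefore close the gap in~\eqref{eq:old}.
\end{remark}

\subsection{Exact asymptotics}
The leading constant depends on the log-likelihood near the two ends of a block. Let $(U_i)_{i\in\mathbb Z}$ and $(V_i)_{i\in\mathbb Z}$ be independent walks with independent increments and $U_0=V_0=0$. Each increment is distributed as $\ell(X)$, with $X$ drawn as follows:
\[
\begin{array}{c|cc}
&i<0&i\ge0\\\hline
U_{i+1}-U_i&P_0&P_\star\\
V_{i+1}-V_i&P_\star&P_1
\end{array}
\]
Define
\[
T=\log\inf_{b\ge0}\max_{a\le0}\frac{\sum_{i=a}^be^{U_i}}{\sum_{i=a}^be^{V_i}},\qquad
g(s)=e^{-\lambda s}\,\PP(T<s)+e^{(1-\lambda)s}\,\PP(T\ge s).
\]
Call $(P_0,P_1)$ \emph{lattice} if the differences $\ell(x)-\ell(x')$ generate a group $h\mathbb Z$ with $h>0$. In that case, let $\mu_N$ put mass $h$ on each point of $N\ell(x)+h\mathbb Z$, a set that does not depend on $x$. Otherwise, let $\mu_N$ be Lebesgue measure. Put
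\[
\rho_m=\frac{e^{-mI}}{\Sigma\sqrt{2\pi m}},\qquad\Gamma_m=\int g\,d\mu_m .
\]

\begin{theorem}\label{thm:exact}
The sequence $\Gamma_m$ is bounded away from $0$ and $\infty$. If $\alpha\to\infty$ and $\alpha=o(n)$, then
\[
E(\alpha)=(1+o(1))\,\Gamma_m\,\rho_m .
\]
For a non-lattice pair, this gives
\[
\frac{E(\alpha)}{A_m}\longrightarrow\kappa=\EE\big[(1-\lambda)e^{-\lambda T}+\lambda e^{(1-\lambda)T}\big]\in(1,\tfrac32].
\]
\end{theorem}
\emph{Proof sketch.} The window with the largest total likelihood is Bayes for the uniform prior, and on a doubly infinite sequence it has constant risk. After tilting a block to $P_\star$, its decision amounts to comparing the block's log-likelihood ratio with a random threshold. In the limit this threshold is $T$, and a local limit theorem gives the constant. See Appendix~\ref{app:exact}.

\smallskip
Since $\kappa>1$, the factor $3/2$ in Thm.~\ref{thm:np} cannot be replaced by $1$.

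\section{Private CPD: minimax risk}
\subsection{Finite sample minimax bounds under $\eps$-LDP}
The optimal total error of a non-interactive private test with $m$ users is
\[
A_m^\eps=\inf_{W_1,\dots,W_m\ \eps\text{-LDP}}\Ov\Big(\bigotimes_{i=1}^mP_0W_i,\ \bigotimes_{i=1}^mP_1W_i\Big).
\]

\begin{theorem}\label{thm:priv}
For every $\eps>0$,
\begin{equation}\label{eq:priv}
\Big(1-\frac1M\Big)A_m^\eps\le E^\eps_{\rm pub}(\alpha)\le E^\eps(\alpha)\le\frac32A_m^\eps .
\end{equation}
Moreover, for a constant $C$ depending only on $(P_0,P_1,\eps)$,
\begin{equation}\label{eq:order}
\frac{e^{-20\eps}}{2\sqrt m}\,e^{-mI_\eps}\le A_m^\eps\le\min\Big\{1,\frac C{\sqrt m}\Big\}\,e^{-mI_\eps}.
\end{equation}
\end{theorem}
\emph{Proof sketch.} We repeat the mechanisms of a good test with period $m$ and run Algorithm~\ref{alg}. Every block then contains the same testing problem, up to a cyclic shift. The bounds~\eqref{eq:order} follow by tilting and the Berry--Esseen inequality. See Appendix~\ref{app:priv}.

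\smallskip\noindent\textbf{Asymptotic cost of privacy:} Uniformly in $n\ge2\alpha+3$, the private risk is of order $\alpha^{-1/2}e^{-2\alpha I_\eps}$ as $\alpha\to\infty$. The non-private and private exponents are thus $2I$ and $2I_\eps$. Their ratio, which~\cite{yadav} determines up to constant factors, is exactly
\[
C_{\exp}(\eps)=I/I_\eps .
\]
With $\delta=\mathrm d_{\rm TV}(P_0,P_1)$, the bounds $\frac12\tanh^2(\eps/2)\delta^2\le I_\eps\le\frac18(e^\eps-1)^2\delta^2$ of~\cite{yadav} now give $C_{\exp}(\eps)\sim8I/(\eps\delta)^2$ as $\eps\to0$.

\subsection{Exact asymptotics under $\eps$-LDP}
Suppose that exactly one SPR mechanism $W^\star$ attains $I_\eps$. In this subsection, $\lambda,g,\mu_N,\rho_m$ and $\Gamma_m$ refer to the pair $(P_0W^\star,P_1W^\star)$. If this pair is lattice, giving other mechanisms to a few users shifts the lattice, and the constant must account for this. For a list $\mathbf d$ of $d\ge0$ SPR mechanisms other than $W^\star$, with product output laws $q_0,q_1$, define
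\begin{equation}\label{eq:gamma}
\Gamma_m(\mathbf d)=e^{dI_\eps}\sum_yq_0(y)^\lambda q_1(y)^{1-\lambda}\int g\Big(s+\log\frac{q_0(y)}{q_1(y)}\Big)\,\mu_{m-d}(ds).
\end{equation}
The empty list gives $\Gamma_m$.

\begin{theorem}\label{thm:privexact}
Assume that $W^\star$ is unique. If $\alpha\to\infty$ and $\alpha=o(n)$, then
\[
E^\eps_{\rm pub}(\alpha)=(1+o(1))\,\rho_m\min_{\mathbf d}\Gamma_m(\mathbf d),
\]
and the minimum is attained by lists of bounded length. If the output pair of $W^\star$ is non-lattice, the empty list is optimal and $E^\eps(\alpha)=(1+o(1))\Gamma_m\rho_m$ as well.
\end{theorem}
The proof is in Appendix~\ref{app:privexact}.

\section{Private CPD: interactive protocols}
\begin{theorem}\label{thm:inter}
\emph{(i)} For every $\eps>0$,
\[
E^\eps_{\rm seq}(\alpha)\ge\Big(1-\frac1M\Big)e^{-mI_\eps-\frac\eps2\sqrt m}.
\]
Hence the sequential exponent is also $2I_\eps$.

\emph{(ii)} Suppose $0<\eps\le\min_x|\ell(x)|$. Let $(Q_0,Q_1)$ be the output pair of the binary mechanism, that is, the SPR mechanism with the two intervals $\{\ell>0\}$ and $\{\ell<0\}$. Then $E^\eps_{\rm full}(\alpha)$ and $E^\eps(\alpha)$ both equal the non-private risk for $(Q_0,Q_1)$, to which Thm.~\ref{thm:exact} applies.
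\end{theorem}
The proofs, in Appendix~\ref{app:inter}, adapt ideas from~\cite{hayashi} for (i) and from~\cite{kov,kovmulti} for (ii). Part~(i) does not extend to full interaction.

\begin{theorem}\label{thm:sep}
Let $P_0=(p_1,p_2,p_3)$ and $P_1=(p_3,p_2,p_1)$, with $p_1>p_3$. There are constants $C,\gamma>0$ and a nondegenerate interval of values of $\eps$ on which a two-round protocol gives
\[
E^\eps_{\rm full}(\alpha)\le Ce^{-m(I_\eps+\gamma)}\qquad\text{for all $n$ and $\alpha$.}
\]
\end{theorem}
\emph{Proof sketch.} At some $\eps$, a binary mechanism ties with ternary randomized response. Each user first sends a bit that can be completed to either mechanism. The two mechanisms tend to fail on different patterns of these bits, so the analyst can complete the safer one. See Appendix~\ref{app:sep}.

\section{Conclusion}
With or without local privacy, non-interactive localization to within $\alpha$ has the same error probability as testing with $2\alpha+1$ observations, up to an absolute constant. Two questions remain open. First, we do not determine the leading private constant when optimal mechanisms tie, or for lattice outputs without a public coin, except under Thm.~\ref{thm:inter}(ii). In those cases Thm.~\ref{thm:priv} gives it within a factor of $3/2$. Second, we do not know the fully interactive exponent in general.

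\appendix
\section{Notations and Common Tools}
\paragraph{Localization as a family of tests.} Moving $\widehat k$ to the nearest point of $[2+\alpha,n-\alpha]$ never creates an error. A declaration of no change is always an error and can be replaced by any location. We may therefore write $\widehat k=\theta+\alpha$ with $\theta\in\{2,\dots,n-m+1\}$. For any protocol,
\begin{equation}\label{eq:risk}
\PP_k(|\widehat k-k|>\alpha)=\PP_k(\theta>k)+\PP_k(\theta\le k-m).
\end{equation}
For $j\in\mathcal J=\{2,\dots,n-m\}$, put
\[
r_j=\PP_j(\theta>j)+\PP_{j+m}(\theta\le j)\ \ge\ \Ov(\PP_j,\PP_{j+m}),
\]
where the overlap is between the laws of what the analyst sees. Summing~\eqref{eq:risk} over $\mathcal K$ gives
\begin{equation}\label{eq:sum}
\sum_{k\in\mathcal K}\PP_k(|\widehat k-k|>\alpha)=\sum_{j\in\mathcal J}r_j .
\end{equation}
Summing only over the $M$ points $2,2+m,\dots$ gives $M-1$ of the terms $r_j$. This recovers the bound of~\cite{yadav}:
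\begin{equation}\label{eq:lb}
\max_k\PP_k(|\widehat k-k|>\alpha)\ge\Big(1-\frac1M\Big)\min_{j\in\mathcal J}\Ov(\PP_j,\PP_{j+m}).
\end{equation}

\paragraph{Independent observations.} Let the $Y_i$ be independent, with pairs $(Q_{0,i},Q_{1,i})$ of positive PMFs. The likelihoods of the locations satisfy $L_{i+1}=L_ie^{\ell_i}$. Put
\[
\mathcal B_j=\{j,\dots,j+m-1\},\qquad S_j=\sum_{i\in\mathcal B_j}\ell_i=\log\frac{L_{j+m}}{L_j},\qquad Z_i(s)=\sum_yQ_{0,i}(y)^sQ_{1,i}(y)^{1-s}.
\]
The laws $\PP_j$ and $\PP_{j+m}$ differ only on $\mathcal B_j$, where they are $q_1=\bigotimes Q_{1,i}$ and $q_0=\bigotimes Q_{0,i}$ respectively. Hence their overlap is $\Ov(q_0,q_1)$. Let $\QQ_j$ agree with both outside $\mathcal B_j$ and give $Y_i$ the law $Q_{0,i}^sQ_{1,i}^{1-s}/Z_i(s)$ inside it. With $z=\prod_{i\in\mathcal B_j}Z_i(s)$,
\begin{equation}\label{eq:tilt}
d\PP_j=z\,e^{-sS_j}\,d\QQ_j,\qquad d\PP_{j+m}=z\,e^{(1-s)S_j}\,d\QQ_j .
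\end{equation}

\paragraph{Limit theorems.} We use the Berry--Esseen inequality with constant $1$: for independent centered $\xi_i$ of total variance $\sigma^2$, the distribution function of $\sum\xi_i/\sigma$ is within $\sum\EE|\xi_i|^3/\sigma^3$ of the standard normal one. If $S'_N$ is a sum of $N$ independent copies of $\ell(X)$ with $X\sim P_\star$, this gives
\begin{equation}\label{eq:conc}
\sup_x\PP(S'_N\in[x,x+1])\le C/\sqrt N .
\end{equation}
We also use the lattice and non-lattice local limit theorems~\cite{gk,stone}. If $\phi$ is a continuous function times the indicator of a bounded interval, then
\begin{equation}\label{eq:llt}
\Sigma\sqrt{2\pi N}\,\EE\phi(S'_N)-\int\phi\,d\mu_N\longrightarrow0 .
\end{equation}

\section{Non-Private Change-Point Detection}
\subsection{Proof of Theorem~\ref{thm:np} (Finite sample minimax bounds)}\label{app:np}
The lower bound is~\eqref{eq:lb}, and $A_m\le e^{-mI}$ follows from $\min\{a,b\}\le a^\lambda b^{1-\lambda}$. The next lemma gives the rest.

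\begin{lemma}\label{lem:alg}
Suppose that the pairs $(Q_{0,i},Q_{1,i})$ have period $m$, and let $A=\Ov(q_0,q_1)$ be the overlap of one period. Then the risk of Algorithm~\ref{alg} is at most $A(3-2A)/(2-A)\le\frac32A$ at every $k\in\mathcal K$.
\end{lemma}
\begin{proof}
Write $u_{i+1}=F_i(u_ie^{\ell_i})$ and $v_i=G_i(v_{i+1}e^{-\ell_i})$, where
\[
F_i(s)=\sum_y\min\{Q_{0,i}(y),sQ_{1,i}(y)\},\qquad G_i(s)=\sum_y\min\{Q_{1,i}(y),sQ_{0,i}(y)\}.
\]

\emph{(a) The tests are monotone.} Since $F_i(s)\le s$, we have $L_{i+1}/u_{i+1}\ge L_i/u_i$. Since $G_i(s)\le s$, we have $L_i/v_i\ge L_{i+1}/v_{i+1}$. The condition in step~5 reads $L_{j+m}/v_{j+m}>L_j/u_j$. Its left side is non-increasing in $j$ and its right side is non-decreasing, so it holds on an initial segment of $\mathcal J$. With $\theta=\widehat k-\alpha$, we obtain
\begin{equation}\label{eq:equiv}
\theta>j\iff S_j>\log(v_{j+m}/u_j),\qquad j\in\mathcal J .
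\end{equation}

\emph{(b) The thresholds are Laplace.} If $u$ is uniform and independent of $Y_i\sim Q_{0,i}$, then
\[
\PP(ue^{\ell_i}\le s)=\sum_yQ_{0,i}(y)\min\Big\{1,\,s\frac{Q_{1,i}(y)}{Q_{0,i}(y)}\Big\}=F_i(s).
\]
As $F_i$ is continuous, $F_i(ue^{\ell_i})$ is again uniform. By induction, $u_j$ is uniform under $\PP_k$ for $j\le k$. In the same way, $v_j$ is uniform under $\PP_k$ for $j\ge k$.

Now $u_j$ depends only on $u_2$ and the observations before $\mathcal B_j$, while $v_{j+m}$ depends only on $v_n$ and those after $\mathcal B_j$. Under both $\PP_j$ and $\PP_{j+m}$, they are therefore independent uniforms, independent of the block. Thus $\Lambda=\log(v_{j+m}/u_j)$ has density $\frac12e^{-|s|}$ and is independent of $S_j$.

\emph{(c) Computing the risk.} By periodicity, the laws of $S_j$ under $q_0$ and $q_1$ do not depend on $j$. The first term of~\eqref{eq:risk} vanishes unless $k\in\mathcal J$, and the second vanishes unless $k-m\in\mathcal J$. So the risk is at most
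\[
\PP_{q_1}(S>\Lambda)+\PP_{q_0}(S\le\Lambda),\qquad S=\log(q_0/q_1).
\]
Fix a block outcome, and let $a\le b$ be its two probabilities under $q_0$ and $q_1$. The test selects the less likely hypothesis with probability $\frac12e^{-|S|}=a/(2b)$. The outcome therefore contributes
\[
b\cdot\frac a{2b}+a\Big(1-\frac a{2b}\Big)=\frac32a-\frac{a^2}{2b}.
\]
Over all outcomes, $\sum a=A$ and $\sum b=2-A$. Cauchy--Schwarz gives $\sum a^2/b\ge A^2/(2-A)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:glrt}]
The upper bound is~\cite[Thm.~3.2]{yadav}. For the lower bound, take $k=2$ and $N=\alpha+1$. If all suffix sums of $\ell_2,\dots,\ell_{N+1}$ are positive, then $L_{N+2}>\max_{2\le i\le2+\alpha}L_i$ and the GLRT errs. Any sequence with positive sum has a cyclic shift with positive suffix sums. By exchangeability, the risk is at least $N^{-1}P_1^{\otimes N}(\sum_i\ell(X_i)>0)$. This is $e^{-NI+o(N)}$ by Cram\'er's theorem.
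\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (Exact asymptotics)}\label{app:exact}
We prove a lemma that also covers Thm.~\ref{thm:privexact}. Fix a finite family of pairs of distinct positive PMFs. One of them is the \emph{base pair}, and $I,\lambda,\Sigma,g,\mu_N,\rho_m$ refer to it. Assign a pair from the family to every $i\in\mathbb Z$, and call $i$ \emph{exceptional} if its pair is not the base pair. Let $\mathbf d_j$ list the $d_j$ exceptional pairs in $\mathcal B_j$. Define $\Gamma_m(\mathbf d_j)$ by~\eqref{eq:gamma}, with $I$ in place of $I_\eps$.

In this doubly infinite model, $L_{i+1}=L_ie^{\ell_i}$ defines the likelihoods up to a common factor. For an integer interval $\mathcal T$, the \emph{window rule} takes $\theta$ to be the least maximizer of $\sum_{i\in\mathcal B_t}L_i$ over $t\in\mathcal T$. It is well defined for $\mathcal T=\mathbb Z$, because the $L_i$ are almost surely summable by~\eqref{eq:moment} below.

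\begin{lemma}\label{lem:local}
The integrals $\int g(s+x)\,\mu_N(ds)$ are bounded away from $0$ and $\infty$, uniformly in $x$ and $N$. Given $D\ge0$ and $\eta>0$, there are $C,R,m_0$, depending only on $D$, $\eta$ and the family, with the following property. If $m\ge m_0$, $[j-R,j+R]\subseteq\mathcal T$ and $d_j\le D$, then the window rule satisfies:
\begin{enumerate}
\item[(i)] $r_j\le C\rho_m$;
\item[(ii)] $|r_j/\rho_m-\Gamma_m(\mathbf d_j)|\le\eta$, provided no exceptional index is within distance $R$ of $j$ or $j+m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $j=0$ and write $S=S_0$, $d=d_0$ and $\QQ=\QQ_0$, with tilt $\lambda$. By~\eqref{eq:tilt},
\begin{equation}\label{eq:r0}
r_0=z\,\EE_\QQ\Phi(S,\theta),\qquad\Phi(s,t)=e^{-\lambda s}\ind\{t>0\}+e^{(1-\lambda)s}\ind\{t\le0\},
\end{equation}
where $z\le e^{-(m-D)I}$. Put
\[
U_i=\log\frac{L_i}{L_0},\qquad V_i=\log\frac{L_{m+i}}{L_m},\qquad H_-=\sum_{i\le0}e^{U_i},\qquad H_+=\sum_{i\ge0}e^{V_i}.
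\]
Moving the window from $t$ to $t+1$ changes its sum by $L_{t+m}-L_t$. So $\theta$ is the least minimizer over $\mathcal T$ of $c_S$, where $c_s(0)=0$ and
\[
c_s(t+1)-c_s(t)=e^{U_t}-e^{s+V_t}.
\]
Comparing $c_S(\theta)$ with $c_S(0)$ or $c_S(1)$ gives
\begin{equation}\label{eq:compare}
\theta>0\ \Rightarrow\ \sum_{i=0}^{\theta-1}e^{U_i}\le e^SH_+,\qquad\quad
\theta\le0\ \Rightarrow\ \sum_{i=\theta}^{0}e^{V_i}\le e^{-S}H_- .
\end{equation}

\emph{(a) The limiting problem.} Define $c_s$ and $H_\pm$ in the same way from the walks of Section~3.2. For those walks $H_\pm<\infty$, by the law of large numbers. The sums $\sum_{i\ge0}e^{U_i}$ and $\sum_{i\le0}e^{V_i}$ diverge, because the corresponding walks are centered. Hence $c_s(t)\to\infty$ as $|t|\to\infty$. Its least minimizer $\vartheta(s)$ over $\mathbb Z$ thus exists, and it satisfies~\eqref{eq:compare} with $s$ in place of $S$.

We have $\vartheta(s)>0$ exactly when some $b\ge0$ satisfies $c_s(b+1)<c_s(a)$ for all $a\le0$. This inequality says that the ratio in the definition of $T$ is below $e^s$. The ratio tends to zero as $a\to-\infty$, so its maximum over $a$ is attained. Therefore $\{\vartheta(s)>0\}=\{T<s\}$, and $g(s)=\EE\Phi(s,\vartheta(s))$.

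\emph{(b) Large values of $|S|$.} Fix $p$ with $\max\{\lambda,1-\lambda\}<p<1$. Let $\zeta<1$ be the largest value of $Z_i(p)$ or $Z_i(1-p)$ over the family. Since $x\mapsto x^p$ is subadditive,
\begin{equation}\label{eq:moment}
\EE_\QQ H_\pm^p\le\sum_{i\ge0}\zeta^i<\infty .
\end{equation}
Both sums in~\eqref{eq:compare} are at least $1$, and $H_\pm$ are independent of the block. By Markov's inequality, there are $C_1,\gamma>0$ such that
\[
\EE_\QQ[\Phi(S,\theta)\mid S=s]\le e^{-\lambda s}\QQ(H_+\ge e^{-s})+e^{(1-\lambda)s}\QQ(H_-\ge e^s)\le C_1e^{-\gamma|s|}.
\]
The same argument gives $g(s)\le C_1e^{-\gamma|s|}$, and clearly $g(s)\ge e^{-|s|}$. This proves the first assertion of the lemma.

The sum $S$ contains at least $m-D$ independent base terms. Applying~\eqref{eq:conc} on unit intervals gives, for $K\ge0$ and $m>2D$,
\begin{equation}\label{eq:tail}
\EE_\QQ[\Phi(S,\theta);\,|S|\ge K]\le C_2e^{-\gamma K}/\sqrt m .
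\end{equation}
The case $K=0$ proves (i).

\emph{(c) Localizing the minimizer.} Assume the hypothesis of (ii), and let $m>2(2R+D)$. Then $(U_i,V_i)_{|i|\le R}$ has the same law as in the limiting problem. Let $\vartheta_R(s)$ be the least minimizer of $c_s$ over $[-R,R]$, and let
\[
\mathcal E=\Big\{\sum_{i=0}^Re^{U_i}\le e^KH_+\Big\}\cup\Big\{\sum_{i=-R}^0e^{V_i}\le e^KH_-\Big\}.
\]
By~\eqref{eq:compare}, $\theta=\vartheta_R(S)$ on $\{|S|\le K\}\setminus\mathcal E$. By~\eqref{eq:moment} and the divergence in (a), $\QQ(\mathcal E)\le\omega_K(R)$, where $\omega_K(R)\to0$ as $R\to\infty$ and $\omega_K$ depends only on $K$ and the family.

The event $\mathcal E$ does not involve $Y_R,\dots,Y_{m-R-1}$. So~\eqref{eq:conc} gives
\[
\QQ(\mathcal E,\ |S|\le K)\le C_K\,\omega_K(R)/\sqrt m .
\]
Since $\Phi\le e^K$ when $|S|\le K$, replacing $\theta$ by $\vartheta_R(S)$ on this range changes the expectation in~\eqref{eq:r0} by at most $e^KC_K\omega_K(R)/\sqrt m$. The same event in the limiting problem shows that $g_R(s)=\EE\Phi(s,\vartheta_R(s))$ converges to $g(s)$ uniformly on $[-K,K]$.

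\emph{(d) The local limit.} Condition on $(U_i,V_i)_{|i|\le R}$ and on the sum $\xi$ of the exceptional terms of $S$. These are independent of each other, and they range over a finite set that does not depend on $m$. We have
\[
S=\xi+(U_R-V_{-R})+S'_{m-d-2R},
\]
with the last term independent of the conditioning. The term $U_R-V_{-R}$ is a sum of $2R$ base values, so it translates $\mu_{m-d-2R}$ to $\mu_{m-d}$.

The increments of $c_s$ decrease in $s$. Hence $\vartheta_R(s)$ is non-decreasing, and $\{s:\vartheta_R(s)>0\}$ is a half-line. We can therefore apply~\eqref{eq:llt} and average over the conditioning:
\[
\Sigma\sqrt{2\pi m}\ \EE_\QQ[\Phi(S,\vartheta_R(S));\,|S|\le K]
=\EE_\QQ\int(g_R\ind_{[-K,K]})(s+\xi)\,\mu_{m-d}(ds)+o(1).
\]
By definition, $\Gamma_m(\mathbf d_0)=ze^{mI}\,\EE_\QQ\int g(s+\xi)\,\mu_{m-d}(ds)$. Choose $K$ so that~\eqref{eq:tail} and the tails of $g$ are small, then $R$ using (c), and then $m_0$. With~\eqref{eq:r0}, this proves (ii).
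\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We apply Lemma~\ref{lem:local} with no exceptional indices.

\emph{Lower bound.} The window rule with $\mathcal T=\{2,\dots,n-m+1\}$ uses only the observed data and is Bayes for the uniform prior on $\mathcal K$. Part~(ii) of the lemma applies to all but at most $2R$ indices of $\mathcal J$. By~\eqref{eq:sum},
\[
(n-1)E(\alpha)\ge(n-m-1-2R)(\Gamma_m-\eta)\rho_m .
\]

\emph{Upper bound.} Extend the sample by independent draws from $P_0$ on the left and $P_1$ on the right. For every $k\in\mathcal K$, the extended sequence has the doubly infinite law $\PP_k$. Use the window rule with $\mathcal T=\mathbb Z$, and report the point of $\mathcal K$ nearest to $\theta+\alpha$. The rule commutes with shifts, so $\PP_k(\theta\le k-m)=\PP_{k+m}(\theta\le k)$. The risk at $k$ is therefore at most $r_k\le(\Gamma_m+\eta)\rho_m$. As $\eta$ is arbitrary, the first claim follows.

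\emph{The non-lattice case.} Fubini's theorem gives $\Gamma_m=\kappa/(\lambda(1-\lambda))$. Equations~\eqref{eq:tilt}--\eqref{eq:llt} give the Bahadur--Rao formula~\cite{br}, $A_m\sim\rho_m/(\lambda(1-\lambda))$. Hence $E(\alpha)/A_m\to\kappa$, and $\kappa\le3/2$ by Thm.~\ref{thm:np}.

The walk $U_{-i}-V_{-i}$, $i\ge0$, has negative drift, so it stays non-positive with positive probability. Independently, $U_1<V_1$ with positive probability. On the intersection of these events, taking $b=1$ shows that $T<0$. The weighted AM--GM inequality gives $(1-\lambda)e^{-\lambda T}+\lambda e^{(1-\lambda)T}\ge1$, strictly when $T\ne0$. Thus $\kappa>1$.
\end{proof}

\section{Private Change-Point Detection}
\subsection{Proof of Theorem~\ref{thm:priv} (Finite sample bounds under $\eps$-LDP)}\label{app:priv}
For the lower bound in~\eqref{eq:priv}, use~\eqref{eq:lb}. The overlap is an average, over the public coin, of block overlaps that are each at least $A_m^\eps$. For the upper bound, repeat any $W_1,\dots,W_m$ periodically, apply Lemma~\ref{lem:alg}, and take the infimum.

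For the upper bound in~\eqref{eq:order}, give all users a mechanism attaining $I_\eps$. By~\eqref{eq:tilt} at its Chernoff parameter $s$, the overlap is $e^{-mI_\eps}\EE_\QQ\min\{e^{-sS},e^{(1-s)S}\}$. The expectation is at most $1$, and it is $O(m^{-1/2})$ by~\eqref{eq:conc}. The lower bound in~\eqref{eq:order} follows from the next lemma.

\begin{lemma}\label{lem:be}
Let $W_1,\dots,W_m$ be $\eps$-LDP, with product output laws $q_0,q_1$. Then
\[
\Ov(q_0,q_1)\ge\frac{e^{-20\eps}}{2\sqrt m}\exp\Big(-\sum_{i=1}^m\Ich(P_0W_i,P_1W_i)\Big).
\]
\end{lemma}
\begin{proof}
We may assume $q_0\ne q_1$. Tilt at the minimizer $s\in(0,1)$ of $\prod_iZ_i(s)$. Then $\EE_\QQ S=0$, and $z$ is at least the exponential in the statement. By~\eqref{eq:tilt},
\[
\Ov(q_0,q_1)\ge ze^{-20\eps}\,\QQ(|S|\le20\eps).
\]
The summands of $S$ lie in $[-\eps,\eps]$, so its variance satisfies $\sigma^2\le m\eps^2$. If $\sigma\le14\eps$, Chebyshev's inequality gives $\QQ(|S|\le20\eps)\ge1/2$.

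Suppose $\sigma>14\eps$. The centered summands are bounded by $2\eps$, so the Berry--Esseen error is at most $2\eps/\sigma$. The standard normal density exceeds $1/8$ on $[-10/7,10/7]$. Hence
\[
\QQ(|S|\le20\eps)\ge\frac{40\eps}{8\sigma}-\frac{4\eps}\sigma=\frac\eps\sigma\ge\frac1{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privexact} (Exact asymptotics under $\eps$-LDP)}\label{app:privexact}
We use Lemma~\ref{lem:local} for the output pairs of the SPR mechanisms, with the pair of $W^\star$ as base. Choose $\Delta>0$ so that every other SPR mechanism has Chernoff information at most $I_\eps-\Delta$. The weights in front of the integrals in~\eqref{eq:gamma} then sum to at least $e^{d\Delta}$. Hence $\Gamma_m(\mathbf d)\ge ce^{d\Delta}$ for some $c>0$.

It follows that $\Gamma_m^\star=\min_{\mathbf d}\Gamma_m(\mathbf d)$ is attained at bounded length and is bounded away from $0$ and $\infty$. In the non-lattice case every integral in~\eqref{eq:gamma} equals $\Gamma_m$, so the empty list is optimal.

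\emph{(a) Upper bound.} Place a minimizing list in one period of length $m$, and fill the rest of the period with $W^\star$. Repeat this pattern over $\mathbb Z$, shifted by a public uniform element of $\{0,\dots,m-1\}$. The analyst simulates the outputs outside $\{1,\dots,n\}$ and uses the window rule on $\mathbb Z$.

Given the shift, periodicity shows as before that the risk at $k$ is at most $r_k$. Lemma~\ref{lem:local}(ii) applies for all but a fraction $O(R/m)$ of the shifts, and part~(i) covers the others. The risk is thus at most $(\Gamma_m^\star+\eta+o(1))\rho_m$. If the list is empty, no coin is needed.

\emph{(b) Reduction to SPR mechanisms.} It suffices to bound from below the Bayes risk under the uniform prior, for each fixed list $W_1,\dots,W_n$. The Bayes probability of success is
\[
\frac1{n-1}\sum_{y_1,\dots,y_n}\ \max_{2\le t\le n-m+1}\ \sum_{k\in\mathcal B_t}L_k .
\]
With the other mechanisms fixed, this has the form $\sum_y\Psi(Q_{0,i}(y),Q_{1,i}(y))$, where $\Psi$ is a sum of maxima of linear forms. So it is a constant plus the $f$-divergence with $f(u)=\Psi(u,1)-\Psi(1,1)$. By Lemma~\ref{lem:spr}, we may replace the $W_i$ one at a time by SPR mechanisms without increasing the Bayes risk. Assign $W^\star$ to the indices outside $\{1,\dots,n\}$. The Bayes rule is the window rule on $\{2,\dots,n-m+1\}$.

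\emph{(c) Lower bound.} Lemma~\ref{lem:be} gives $r_j\ge c'e^{d_j\Delta}\rho_m$ for some $c'>0$. Fix $D$, independent of $m$, such that $r_j\ge\Gamma_m^\star\rho_m$ whenever $d_j>D$. Take $R$ from Lemma~\ref{lem:local}. Call $j$ \emph{bad} if $d_j\le D$ and an exceptional index is within distance $R$ of $j$ or $j+m$.

Among any $m$ consecutive indices, let $j_0$ and $j_1$ be the first and last bad ones, if there are any. The blocks $\mathcal B_{j_0}$ and $\mathcal B_{j_1}$ cover $[j_0,j_1+m-1]$. So $[j_0-R,j_1+m+R]$ contains at most $2D+2R+1$ exceptional indices, and each of them makes at most $4R+2$ indices bad. Hence only $O(n/m)$ indices of $\mathcal J$ are bad.

All other $j\in\mathcal J$, apart from at most $2R$ near the ends, satisfy $r_j\ge(\Gamma_m^\star-\eta)\rho_m$. By~\eqref{eq:sum}, the Bayes risk is at least $(1-o(1))(\Gamma_m^\star-\eta)\rho_m$, uniformly over the mechanisms. Letting $\eta\to0$ completes the proof.\qed

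\subsection{Proof of Theorem~\ref{thm:inter} (Limits of interaction)}\label{app:inter}
\emph{(i)} Fix $j\in\mathcal J$ and define a law $\QQ$ on transcripts as follows. Users outside $\mathcal B_j$ answer as they do under both $\PP_j$ and $\PP_{j+m}$. A user $i\in\mathcal B_j$ who is given the mechanism $W$ answers from the Chernoff-tilted law of $(P_0W,P_1W)$.

Let $\lambda_i$ and $I_i\le I_\eps$ be the Chernoff parameter and information of this pair. Both are determined by the past. The log-likelihood ratio $\ell_i$ of the answer has conditional mean zero under $\QQ$, and $|\ell_i|\le\eps$. Let $S=\sum\ell_i$, with sums over the speakers in $\mathcal B_j$, and let $S^-=\max\{-S,0\}$. Then
\[
\Ov(\PP_j,\PP_{j+m})=\EE_\QQ\exp\Big(-\sum(I_i+\lambda_i\ell_i)-S^-\Big).
\]
The martingale property gives $\EE_\QQ\sum\lambda_i\ell_i=\EE_\QQ S=0$ and $\EE_\QQ S^2\le m\eps^2$. Hence $\EE_\QQ S^-=\frac12\EE_\QQ|S|\le\frac\eps2\sqrt m$. Jensen's inequality and~\eqref{eq:lb} give the claim.

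\emph{(ii)} Write $Pf=\sum_xP(x)f(x)$. Let $f_+$ equal $e^\eps$ on $\{\ell>0\}$ and $1$ elsewhere, and define $f_-$ in the same way from $\{\ell<0\}$. The ratios $\gamma_\pm=P_0f_\pm/P_1f_\pm$ are the two likelihood ratios of $(Q_0,Q_1)$.

Since $1<\gamma_+\le e^\eps$, the hypothesis implies that $P_0-\gamma_+P_1$ is non-negative on $\{\ell>0\}$ and negative elsewhere. Thus every $f:\mathcal X\to[1,e^\eps]$ satisfies $P_0f-\gamma_+P_1f\le P_0f_+-\gamma_+P_1f_+=0$. By symmetry, $P_0f\ge\gamma_-P_1f$. Consequently there is a function $w\ge0$ on the two outputs with $P_hf=Q_hw$ for $h=0,1$.

In any protocol, the probability of a transcript $\omega$ given the data factors as $\prod_if_{\omega,i}(x_i)$. For a possible transcript, privacy gives $\max f_{\omega,i}\le e^\eps\min f_{\omega,i}$. Choose $w_{\omega,i}$ as above after rescaling, and put $\Xi(\omega|y)=\prod_iw_{\omega,i}(y_i)$. For every $h\in\{0,1\}^n$,
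\[
\sum_y\Xi(\omega|y)\prod_iQ_{h_i}(y_i)=\prod_iP_{h_i}f_{\omega,i}.
\]
The right side is the law of the transcript when $X_i\sim P_{h_i}$, so it sums to $1$ over $\omega$. The matrix $\big(\prod_iQ_{h_i}(y_i)\big)_{h,y}$ is stochastic and invertible. Hence $\sum_\omega\Xi(\omega|y)=1$ for every $y$. The analyst can therefore use $\Xi$ to simulate the protocol from the outputs of the binary mechanism.\qed

\subsection{Proof of Theorem~\ref{thm:sep} (Two rounds improve the exponent)}\label{app:sep}
\emph{(a) A tie between two mechanisms.} Let $W_2$ be the SPR mechanism with intervals $\{1\},\{2,3\}$, and let $W_3$ be ternary randomized response. The only other SPR mechanism is the mirror image of $W_2$, which has the same Chernoff information. By~\cite[Thm.~5.2 and Cor.~5.3]{yadav}, $W_3$ is Chernoff-optimal for large $\eps$ and $W_2$ is Chernoff-optimal for small $\eps$. By continuity, both attain $I_\eps$ at some $\eps=\eps_0>0$. Fix this value and put $t=e^\eps-1$.

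Let $\lambda_\nu$ be the Chernoff parameter of $W_\nu$. Symmetry gives $\lambda_3=1/2$. For Bernoulli laws with means $a>b$, the derivative of $a^sb^{1-s}+(1-a)^s(1-b)^{1-s}$ at $s=1/2$ is
\[
(a-b)\Big[\varphi\Big(\log\frac ab\Big)-\varphi\Big(\log\frac{1-b}{1-a}\Big)\Big],\qquad\varphi(x)=\frac x{2\sinh(x/2)}.
\]
As $\varphi$ is strictly decreasing on $(0,\infty)$, this vanishes only when $a+b=1$. For $W_2$ we have $a+b=(2+t(p_1+p_3))/(2+t)<1$. Hence $\lambda_2\ne\lambda_3$.

\emph{(b) A common first message.} Output $1$ has probability $W_\nu(1|x)=(1+t\ind\{x=1\})/(t+\nu)$. From the output $Y$ of $W_\nu$, generate a bit $B$ by the kernel
\[
N_\nu(1|y)=\frac{t+\nu}{t+3}\,\ind\{y=1\}.
\]
Given $x$, the law of $B$ is the same for $\nu=2$ and $\nu=3$. Under $P_0$, under $P_1$, and when $Y$ has the tilted law of $W_\nu$, the mean of $B$ is respectively
\[
\frac{1+tp_1}{t+3},\qquad\frac{1+tp_3}{t+3},\qquad\frac{e^{I_\eps}(1+tp_1)^{\lambda_\nu}(1+tp_3)^{1-\lambda_\nu}}{t+3}.
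\]
Output $1$ has the largest likelihood ratio, so its tilted probability lies strictly between its pre- and post-change probabilities. Together with $\lambda_2\ne\lambda_3$, this shows that the four means are distinct. Let $\tau<1$ be the largest Bhattacharyya coefficient $\sum_b\sqrt{p(b)p'(b)}$ between two of these four Bernoulli laws.

\emph{(c) The protocol.} Consider the experiment in which every user applies $W_\nu$ and then $N_\nu$. Let $\PP_j^\nu$ and $\QQ_j^\nu$ be its laws as in~\eqref{eq:tilt}, with tilt $\lambda_\nu$. Let $\pi_j^\nu$ be the law of the bits $\mathbf B=(B_1,\dots,B_n)$ under $\QQ_j^\nu$.

In the first round, the users send $\mathbf B$. The analyst announces a minimizer $\widehat\nu\in\{2,3\}$ of $\max_{j\in\mathcal J}\pi_j^\nu(\mathbf B)$. In the second round, user $i$ sends $Y_i$ from its conditional law given $(X_i,B_i)$ in experiment $\widehat\nu$. The analyst then runs Algorithm~\ref{alg} for the output pair of $W_{\widehat\nu}$.

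A transcript has probability $\prod_iW_{\widehat\nu}(y_i|x_i)N_{\widehat\nu}(b_i|y_i)$, so the protocol is $\eps$-LDP. On the event $\{\widehat\nu=\nu\}$, its law agrees with that of experiment $\nu$.

\emph{(d) The risk.} Let $\nu'\ne\nu$ and $j,j'\in\mathcal J$. The product laws $\pi_j^\nu$ and $\pi_{j'}^{\nu'}$ have different marginals at all $m+|j-j'|$ indices from $\min\{j,j'\}$ to $\max\{j,j'\}+m-1$. If $\widehat\nu=\nu$, then $\pi_j^\nu(\mathbf B)\le\pi_{j'}^{\nu'}(\mathbf B)$ for some $j'$. Therefore
\[
q:=\QQ_j^\nu(\widehat\nu=\nu)\le\sum_{j'}\sum_{\mathbf b}\sqrt{\pi_j^\nu(\mathbf b)\,\pi_{j'}^{\nu'}(\mathbf b)}\le\sum_{j'}\tau^{m+|j-j'|}\le\frac{2\tau^m}{1-\tau}.
\]
By~\eqref{eq:equiv}, $\theta>j$ implies $e^{-S_j}\le1/v_{j+m}$, and $\theta\le j$ implies $e^{S_j}\le1/u_j$. Both $u_j$ and $v_{j+m}$ are uniform under $\QQ_j^\nu$, since they do not involve the block. For a uniform $v$, an event $F$ of probability $q$ and $0<s<1$, we have $\EE[v^{-s}\ind_F]\le\int_0^qx^{-s}\,dx$. Hence~\eqref{eq:tilt} gives
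\[
\PP_j^\nu(\widehat\nu=\nu,\ \theta>j)\le e^{-mI_\eps}\frac{q^{1-\lambda_\nu}}{1-\lambda_\nu},\qquad
\PP_{j+m}^\nu(\widehat\nu=\nu,\ \theta\le j)\le e^{-mI_\eps}\frac{q^{\lambda_\nu}}{\lambda_\nu}.
\]
Sum over $\nu$ and use~\eqref{eq:risk}. The risk is at most $Ce^{-m(I_{\eps_0}+2\gamma)}$, where
\[
2\gamma=\log(1/\tau)\,\min_\nu\min\{\lambda_\nu,1-\lambda_\nu\}>0 .
\]
The same protocol is $\eps$-LDP for every $\eps\ge\eps_0$. By continuity, $I_\eps\le I_{\eps_0}+\gamma$ on an interval to the right of $\eps_0$, which completes the proof.\qed

\end{document}
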